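# On the Almost-Linear Mixing of Sentence Rewriting at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewriting a machine response one sentence at a time moves its distribution toward a target calibrated on human writing. The known guarantees depend on a spectral gap that may deteriorate as texts grow. We control this gap through one quantity, the *splice penalty*, which is the largest loss in log-probability when two texts exchange their endings. If it is bounded, then $n^{1+o(1)}$ rewrites suffice for a text of $n$ sentences, at every fixed temperature. The exponent is optimal, and canonical paths give only $n^2$. We assume no weak dependence, no decay of influence with distance, and no fixed pattern of interactions. The result is thus an almost-linear mixing theorem for Glauber dynamics on all quasi-Bernoulli measures. We extend it to hard constraints between neighboring sentences and derive guarantees against detectors that see many texts. We also show that, in the worst case, every algorithm needs time exponential in the splice penalty.

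## 1 Introduction

Paraphrasing weakens detectors of AI-generated text (Sadasivan et al., 2023), but a detector with many samples can exploit any distributional difference that remains (Chakraborty et al., 2024). An adversary who wants to defeat all such detectors must therefore come very close to the human distribution.

Ponde et al. (2026) model this adversary as a Gibbs sampler over admissible paraphrases, with a temperature estimated from human examples. They bound the number of rewrites through the spectral gap. They obtain a gap of order $1/n$ when sentences are independent or satisfy a Dobrushin condition. Otherwise their explicit bound on the gap is exponentially small in $n$, and they list long texts and strict constraints among the limitations of their analysis.

This leaves a basic question. Is rewriting efficient for long texts whose sentences depend strongly on one another? For a language model, the difficulty is that the dependence has no fixed pattern. Which earlier sentences matter is determined by the text itself.

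We use only the fact that sentences come in order. Our condition compares the scores of two texts with the scores obtained after exchanging their endings, and never looks inside the scoring model. Our main contributions are:

- We prove that a bounded splice penalty gives convergence in $n^{1+o(1)}$ rewrites at every temperature. This improves to $n\,\mathrm{polylog}(n)$ when distant context carries polynomially little information on average (Theorems 1–2, Corollary 1).
- We extend the result to admissible sets that are not products (Theorem 3).
- We bound the rewrites and human samples needed against multi-sample detectors, with and without a shared human parameter (Theorems 4–5).
- We show that no algorithm can avoid an exponential dependence on the splice penalty (Theorem 6).

## 2 Related Work

**Repeated Paraphrasing.** Zhang et al. (2024) remove watermarks by a random walk that is assumed to mix quickly. Harel-Canada et al. (2025) report slow mixing in experiments. Sana et al. (2026) prove fast mixing for masked language models at high temperature and slow mixing at low temperature. We use the model of Ponde et al. (2026).

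**Width Bounds.** The closest general result is the cut-width bound of Berger et al. (2005). Their canonical-path argument applies under our hypothesis and gives relaxation time $O(n^2)$. Recursive splitting at separators, as in Chen (2023), gives a polynomial whose exponent grows with the interaction strength.

**One-Dimensional Gibbs Measures.** A bounded splice penalty is the finite-volume form of the quasi-Bernoulli property. It holds under the uniqueness conditions of Ruelle (1968) and Bowen (1974). Poincaré or log-Sobolev inequalities with constants independent of $n$ are known for finite-range interactions (Zegarlinski, 1990) and for sufficiently fast polynomial decay (Chazottes et al., 2008; Menz and Nittka, 2014). These results need a fixed decomposition into decaying interactions. We lose a factor $n^{o(1)}$ and need no decomposition.

**Functional Inequalities.** We work with approximate tensorization of entropy (Caputo et al., 2015). Our proof borrows four ideas:

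- bisection of intervals (Cesi, 2001);
- cluster swapping between two copies (Sheffield, 2005);
- pigeonholing of mutual information (Montanari, 2008);
- the passage from a weak Poincaré inequality to a spectral gap (Aida, 1998; Röckner and Wang, 2001).

Koehler et al. (2023) connected tensorization with pseudolikelihood, and Section 5.2 uses that connection.

## 3 Setup

### 3.1 Scoring and rewriting

Fix a prompt and the content of the response. Sentence $i$ has a finite set $S_i$ of phrasings, and a text is an element of $\mathcal A=S_1\times\dots\times S_n$. A scoring model assigns a log-probability $L(y)\in\mathbb R$ to each text. For $\beta\ge0$, the target is $\pi_\beta(y)\propto e^{\beta L(y)}$.

One rewrite picks a uniform position $i$ and proposes a new phrasing from $\pi_\beta(\cdot\mid y_{-i})$. The resulting text $z$ is accepted with probability $O(y,z)=O(z,y)$. We denote this kernel by $T_\beta[O]$, and write $T_\pi[O]$ for the same construction with any positive target $\pi$. We assume $O\ge a>0$ on one-sentence rewrites.

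Let $P_M$ and $P_H$ be the machine and human distributions. We write $\mathrm{MI}$ for mutual information, use natural logarithms, and take $n\ge16$. Finally, set
$$\Lambda(\pi)=\max_{i,y}\log\frac1{\pi(y_i\mid y_{-i})}.$$

### 3.2 The splice penalty

Let $y_{\le t}z_{>t}$ be the text that follows $y$ through sentence $t$ and $z$ afterwards. The *splice penalty* of a positive distribution $\pi$ is
$$W(\pi)=\max_{t,y,z}\ \log\frac{\pi(y)\,\pi(z)}{\pi(y_{\le t}z_{>t})\,\pi(z_{\le t}y_{>t})}.$$
Since $W(\pi_\beta)=\beta W(\pi_1)$, a bound at one positive temperature gives a bound at all of them.

For an autoregressive model, suppose that rephrasing a beginning changes the log-probability of any ending by at most $w$. Then $W(\pi_1)\le2w$.

The condition also allows interactions whose location depends on the text. Call some phrasings *markers*, such as those that restate the subject by name. Let
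$$L(y)=\sum_J\varphi_J(y_J),\qquad|\varphi_J|\le w,\tag{3.1}$$
where $J$ ranges over the maximal marker-free runs of $y$ and the functions $\varphi_J$ are arbitrary. Only the run at the seam depends on both halves of a text, so $W(\pi_1)\le4w$. Such scores need not have a fixed decomposition of bounded width.

**Proposition 1 (No fixed interaction pattern).** *Let $S_i=\{-1,1,*\}$ with marker $*$, and take $\varphi_J=\prod_{i\in J}y_i$ in (3.1). In every representation $L(y)=\sum_I\psi_I(y_I)$ over intervals $I$, some position $i$ satisfies*
$$\sum_{I\ni i,\ |I|\ge2}\|\psi_I\|_\infty\ge\frac{\log_2n-2}{12}.$$

The proof is given in Appendix A.2.

## 4 Convergence of Repeated Rewriting for Long Texts

Let $A(\pi)$ be the least constant such that, for every distribution $\nu$,
$$\mathrm{KL}(\nu\|\pi)\le A(\pi)\sum_{i=1}^n\mathbb E_{Y\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid Y_{-i})\,\|\,\pi(\cdot\mid Y_{-i})\big).\tag{4.1}$$
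This is the approximate tensorization constant. It equals one for independent sentences.

### 4.1 Almost-linear convergence

**Theorem 1 (Bounded splice penalty).** *For every $W\ge0$ there is a constant $C_W$ such that every positive distribution $\pi$ with $W(\pi)\le W$ satisfies*
$$A(\pi)\le n^{C_W/\log\log n}.$$

The bound does not depend on the number of phrasings or on how unlikely they are. It improves under an average-case assumption on distant context.

**Theorem 2 (Average decay of context).** *Suppose also that, for some $c,s>0$ and $Y\sim\pi$, every interval $J$ satisfies*
$$\mathrm{MI}(Y_{<J};Y_{>J}\mid Y_J)\le c\,|J|^{-s}.$$
*Then $A(\pi)\le C(1+\Lambda(\pi))(\log n)^C$, where $C$ depends only on $W$, $c$ and $s$.*

For example, Theorem 2 covers (3.1) when markers have conditional probability bounded below, because one marker in $J$ makes the two sides independent.

**Corollary 1 (Rewriting rate).** *If $A(\pi)\le A$, then $T_\pi[O]$ has spectral gap at least $a/(nA)$. Moreover, for every initial distribution $P$,*
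$$\mathrm{KL}\big(PT_\pi[O]^k\,\|\,\pi\big)\le n\Lambda(\pi)\,e^{-ak/(nA)}.$$

The proofs are given in Appendices B.3–B.5.

Thus, for fixed $W$, total-variation error $\epsilon$ is reached after
$$k=\frac{n^{1+o(1)}}a\,\log\frac{n\Lambda(\pi)}\epsilon$$
rewrites. The exponent cannot be lowered, since the gap for independent sentences is at most $1/n$.

### 4.2 Why is rewriting fast?

Split the text into $M$ blocks, split each block again, and continue. A direct argument loses a factor of order $M$ at each level, and hence at least a factor $n$ in total.

The mutual information across any cut is at most $W$. Call a block *bad* if the two sides of it, within its parent, remain noticeably dependent once the block is known. Each bad block uses part of the information budget, so every sentence lies in few bad blocks.

Across the other blocks, the text is close to a Markov chain. For Markov chains the loss is a constant independent of $M$. The approximation holds only in total variation, so it says nothing about rare texts. We handle those by carrying a log-Sobolev constant through the same recursion.

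### 4.3 Hard constraints between sentences

Two acceptable phrasings may be unacceptable next to each other. Suppose that certain pairs $(y_i,y_{i+1})$ are forbidden. Let $\pi'$ be $\pi$ conditioned on having no forbidden pair. This event may have exponentially small probability.

Call the constraints *$\theta$-bridgeable* if, for every $i$ and all phrasings of its neighbors, the phrasings of sentence $i$ compatible with them have marginal $\pi$-probability at least $\theta>0$. Let $T'$ pick a uniform $i$ and resample sentences $i-1,i,i+1$ from $\pi'$ given the rest.

**Theorem 3 (Constrained rewriting).** *Suppose $W(\pi)\le W$ and the constraints are $\theta$-bridgeable. Then, for every $P$ supported on the admissible texts,*
$$\mathrm{KL}(PT'^{\,k}\|\pi')\le e^{-k/(nA)}\,\mathrm{KL}(P\|\pi'),\qquad A=n^{C/\log\log n},$$
*where $C$ depends only on $W$ and $\theta$.*

The proof is given in Appendix B.6.

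## 5 Finite-Sample Indistinguishability from Human Writing

A detector now observes $p$ independently rewritten texts. Let $Q_{m,k}$ be the law of one output after $k$ rewrites, conditional on the $m$ human samples. The advantage of any detector is at most $\mathrm{TV}(Q_{m,k}^{\otimes p},P_H^{\otimes p})$, even if it knows $P_H$ and the human samples.

In this section, every candidate target satisfies $W(\pi)\le W$ and $\Lambda(\pi)\le\Lambda$. We write
$$A=n^{C_W/\log\log n},\qquad R_k=\sqrt{pn\Lambda/2}\;e^{-ak/(2nA)}.$$

### 5.1 With the shared human parameter

We adopt the assumptions of Ponde et al. (2026). Human writing follows $\pi_{\beta_H}$ on every prompt, with $\beta_H$ in the interior of a known compact range. One rewrite changes the score by at most $B$, on both calibration and target prompts. By their Theorem 2, the pseudolikelihood estimator satisfies
$$|\widehat\beta_m-\beta_H|\le\frac B\kappa\sqrt{\frac{2\log(2/\delta)}m}\tag{5.1}$$
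with probability at least $1-\delta$. Here $\kappa>0$ is the minimum curvature of the population pseudolikelihood.

**Theorem 4 (Multi-sample guarantee).** *Let $Q_{m,k}=P_MT_{\widehat\beta_m}[O]^k$. With probability at least $1-\delta$,*
$$\mathrm{TV}\big(Q_{m,k}^{\otimes p},P_H^{\otimes p}\big)\le R_k+\frac{B^2}{4\kappa}\sqrt{\frac{2pnA\log(2/\delta)}m}.$$

The proof is given in Appendix C.1. Thus, with the other parameters fixed, advantage $\epsilon$ is achieved with
$$k=n^{1+o(1)}\log(p/\epsilon),\qquad m=n^{1+o(1)}p/\epsilon^2.$$

### 5.2 Without the shared human parameter

Now let $P_H$ be arbitrary, and suppose we have $m$ independent human texts for the target prompt. From a finite family $\mathcal F$ of targets, choose $\widehat\pi$ to maximize the empirical pseudolikelihood. The excess fill-in loss per sentence of a candidate is
$$\Delta(\pi)=\frac1n\sum_i\mathbb E_{P_H}\mathrm{KL}\big(P_H(\cdot\mid Y_{-i})\,\|\,\pi(\cdot\mid Y_{-i})\big).$$

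**Theorem 5 (Learned target).** *Let $Q_{m,k}=P_MT_{\widehat\pi}[O]^k$. With probability at least $1-\delta$,*
$$\mathrm{TV}\big(Q_{m,k}^{\otimes p},P_H^{\otimes p}\big)\le R_k+\sqrt{\frac{pnA}2\Big(3\min_{\pi\in\mathcal F}\Delta(\pi)+\frac{8(2+\Lambda)\log(2|\mathcal F|/\delta)}m\Big)}.$$

The proof is given in Appendix C.2. The corresponding sample bound of Ponde et al. grows with $|\mathcal A|$, which is exponential in $n$. Here it grows with $n^{1+o(1)}\log|\mathcal F|$.

## 6 Rewriting When the Splice Penalty Is Large

For arbitrary $W=W(\pi)$, Appendix B.3 also gives
$$A(\pi)\le1+8e^{2W}n\lceil\log_2n\rceil.\tag{6.1}$$
Rewriting therefore takes polynomial time whenever $W=O(\log n)$. Beyond this range, no method is efficient for all scoring models.

A *query* either draws a machine text or returns the model's next-sentence probabilities along a chosen text.

**Theorem 6 (Lower bound for all algorithms).** *Fix $\beta>0$ with $\beta\ne1$. There is an integer $h$ with the following property. For all $\ell\ge1$ and $n\ge(h+2)\ell$, there is a family of autoregressive models on $\{0,1\}^n$ with next-sentence probabilities in $[1/4,3/4]$ and $W(\pi_\beta)\le3\beta h\ell$.*

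*Consider any algorithm that knows $\beta$ and the family, receives $m$ samples from $P_H=\pi_\beta$, makes at most $q$ queries, and outputs $m+1$ texts. For some model in the family, the law $Q$ of its output satisfies*
$$\mathrm{TV}\big(Q,P_H^{\otimes(m+1)}\big)\ge1-\big(3(m+1)^2+2q\big)2^{-\ell}.$$

The proof is given in Appendix D. Thus producing even one more text than the adversary was given can require $e^{\Omega(W)}$ queries or samples.

## 7 Discussion and Limitations

Under a bounded splice penalty, neither text length nor strong dependence prevents efficient rewriting. Each sentence needs only $n^{o(1)}$ updates, and the number of texts seen by the detector enters logarithmically.

We do not prove the bound $O(n\log n)$ that holds for independent sentences. Whether $A(\pi)$ is bounded by a function of $W$ alone remains open. Our constants also grow quickly with $W$, so the results describe scaling rather than practical rewrite counts.

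The splice penalty is a worst case over admissible texts, and we have not measured it for deployed models. A stylistic choice that affects every later sentence can make it grow linearly in $n$.

## A Proofs for Section 3

### A.1 Basic properties

**Lemma 1.** *Suppose $W(\pi)\le W$.*

1. *The same bound holds after conditioning on some positions, summing out some positions, or grouping consecutive positions.*
2. *For every $t$, the ratio $\pi(y)/(\pi(y_{\le t})\pi(y_{>t}))$ lies in $[e^{-W},e^W]$.*
3. *Exchanging an interval $J$ between $y$ and $z$ changes $\pi(y)\pi(z)$ by a factor in $[e^{-2W},e^{2W}]$. The ratio $\pi(y_J\mid y_{J^c})/\pi(y_J)$ lies in the same range.*

*Proof.* The hypothesis says that
$$e^{-W}\pi(uv')\pi(u'v)\le\pi(uv)\pi(u'v')\le e^W\pi(uv')\pi(u'v)$$
for all beginnings $u,u'$ and endings $v,v'$. These inequalities survive fixing or summing coordinates of $u,u',v,v'$, and grouping only removes cuts. This gives (1). Summing over $u',v'$ gives (2). An exchange of an interval consists of two splices, and summing over $z$ then gives (3). ∎

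### A.2 Proof of Proposition 1

Let $\ell\in[2,n/2]$ be a power of two. Place markers so as to leave exactly $N=\lfloor n/(\ell+1)\rfloor\ge n/(3\ell)$ runs, each of length $\ell$. Fill the runs with independent uniform signs.

The parities $\varphi_J$ of these runs are orthonormal, and $\mathbb E[\psi_I\varphi_J]=0$ unless $J\subseteq I$. Hence
$$\frac n{3\ell}\le\mathbb E\Big[L\sum_J\varphi_J\Big]=\sum_I\mathbb E\Big[\psi_I\sum_{J\subseteq I}\varphi_J\Big]\le\sum_{|I|\ge\ell}\|\psi_I\|_\infty\sqrt{|I|/\ell}.$$
Multiply by $\ell$ and sum over the at least $\log_2n-2$ values of $\ell$. Since $\sum_{\ell\le|I|}\sqrt\ell\le4\sqrt{|I|}$ over powers of two,
$$\frac n3(\log_2n-2)\le4\sum_{|I|\ge2}|I|\,\|\psi_I\|_\infty.$$
Averaging over positions gives the claim. ∎

## B Technical Results for Mixing

For a law $\rho$, let $\mathrm{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Let $\mathrm{Var}_J^\rho$ and $\mathrm{Ent}_J^\rho$ denote the expected conditional variance and entropy given the positions outside $J$. Put $\mathcal E_\rho(F)=\sum_i\mathrm{Var}_i^\rho F$. We omit $\rho$ when it is clear. With $f=\nu/\pi$, inequality (4.1) reads $\mathrm{Ent}f\le A(\pi)\sum_i\mathrm{Ent}_if$.

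We use the variational formulas
$$\mathrm{Var}_JF=\min_g\mathbb E(F-g)^2,\qquad\mathrm{Ent}_Jf=\inf_{g>0}\mathbb E\big[f\log(f/g)-f+g\big],\tag{B.1}$$
where $g$ does not depend on the positions in $J$. The first formula has two consequences:
$$\rho\le R\rho'\ \Longrightarrow\ \mathrm{Var}_J^\rho F\le R\,\mathrm{Var}_J^{\rho'}F,\tag{B.2}$$
$$|F|\le\tau\ \Longrightarrow\ \mathrm{Var}_J^\rho F\le\mathrm{Var}_J^{\rho'}F+4\tau^2\,\mathrm{TV}(\rho,\rho').\tag{B.3}$$
We also use $\mathrm{Var}_J\sqrt f\le\mathrm{Ent}_Jf$. Indeed, when $\mathbb Ef=1$, Jensen's inequality gives $\mathrm{Ent}f\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$.

### B.1 Three preliminary bounds

For independent copies $Y,Y'$ of a text, write $F_t=F(Y_{\le t}Y'_{>t})$.

**Lemma 2 (Canonical paths).** *Let $\rho$ be a law on $M$ positions with $W(\rho)\le W$. Then*
$$\mathbb E(F_t-F_{t-1})^2\le4e^W\,\mathrm{Var}_tF,\qquad\mathrm{Var}F\le2e^WM\,\mathcal E(F).$$

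*Proof.* The texts defining $F_t$ and $F_{t-1}$ agree outside $t$, so $g=\mathbb E[F\mid Y_{-t}]$ has the same value on both. Each text has law at most $e^W\rho$ by Lemma 1. The first bound now follows from
$$(F_t-F_{t-1})^2\le2(F_t-g)^2+2(F_{t-1}-g)^2.$$
The second follows from $2\,\mathrm{Var}F=\mathbb E(F_M-F_0)^2$ and Cauchy–Schwarz. ∎

**Lemma 3 (Markov chains).** *Let $\mu(y)\propto\prod_t\mu_t(y_t)\prod_{t\ge2}k_t(y_{t-1},y_t)$, where $\mu_t>0$ and $e^{-W}\le k_t\le e^W$. Then $\mathrm{Var}F\le4e^{8W}\mathcal E(F)$, whatever the number of positions.*

*Proof.* Let $Y,Y'$ be independent with law $\mu$, and put
$$h_t=e^{2W}k_t(Y_{t-1},Y_t)\,k_t(Y'_{t-1},Y'_t)\in[1,e^{4W}].$$
Given $(Y,Y')$, cut each edge $\{t-1,t\}$ independently with probability $1/h_t$. The cuts divide the positions into segments.

Given the cuts, the pair has weight $\prod_t\mu_t(y_t)\mu_t(y'_t)\prod_{t\text{ uncut}}(h_t-1)$. This weight is unchanged when the two texts are exchanged on any one segment. Given also the unordered pair on each segment, the assignments to $Y$ and $Y'$ may therefore be generated by independent uniform signs $\sigma$.

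Write $F(Y)=H(\sigma)$, so that $F(Y')=H(-\sigma)$. The Efron–Stein inequality gives
$$\mathbb E\big(H(\sigma)-H(-\sigma)\big)^2\le4\,\mathrm{Var}H\le\sum_u\mathbb E\big(H(\sigma)-H(\sigma^u)\big)^2,$$
where $\sigma^u$ has the sign of segment $u$ reversed. Since $\sigma$ is uniform, the $u$th term equals the mean square increment of $t\mapsto F_t$ across segment $u$.

Let $N_t$ be the length of the segment containing $t$. Cauchy–Schwarz within each segment yields
$$2\,\mathrm{Var}F\le\sum_t\mathbb E\big[N_t(F_t-F_{t-1})^2\big].$$
Each edge is cut with conditional probability at least $e^{-4W}$, so $\mathbb E[N_t\mid Y,Y']\le2e^{4W}$. Finally $W(\mu)\le4W$, and the first bound of Lemma 2 completes the proof. ∎

**Lemma 4 (Splitting entropy).** *If $W(\rho)\le W$, then for every cut $t$ and every $f\ge0$,*
$$\mathrm{Ent}f\le\mathrm{Ent}_{\le t}f+\mathrm{Ent}_{>t}f+4e^W\,\mathrm{Var}\sqrt f.$$

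*Proof.* Normalize $\mathbb Ef=1$. Let $f_1=\mathbb E[f\mid Y_{\le t}]$ and $f_2=\mathbb E[f\mid Y_{>t}]$. The chain rule and Jensen's inequality give
$$\mathrm{Ent}f-\mathrm{Ent}_{\le t}f-\mathrm{Ent}_{>t}f=\mathbb E\Big[f\log\frac{f_1f_2}f\Big]\le\log\mathbb E[f_1f_2]\le\mathbb E\big[(f_1-1)(f_2-1)\big].$$
By Lemma 1, the last expression is at most
$$e^W\,\mathbb E|f_1-1|\;\mathbb E|f_2-1|\le e^W(\mathbb E|f-1|)^2.$$
By Cauchy–Schwarz, $(\mathbb E|f-1|)^2\le\mathbb E(\sqrt f-1)^2\,\mathbb E(\sqrt f+1)^2=4\,\mathrm{Var}\sqrt f$. ∎

### B.2 One level of the recursion

Fix $\pi$ with $W(\pi)\le W$. A *pinned law* on an interval $J$ is any conditional law $\pi(\cdot\mid Y_{J^c}=x)$. Let $K(J)$ and $\alpha(J)$ be the least constants such that, for all pinned laws $\rho$ on $J$ and all real $F$,
$$\mathrm{Var}^\rho F\le K(J)\,\mathcal E_\rho(F),\qquad\mathrm{Ent}^\rho(F^2)\le\alpha(J)\,\mathcal E_\rho(F).$$

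For a single position,
$$K(\{i\})\le1,\qquad\alpha(\{i\})\le2+\Lambda(\pi).\tag{B.4}$$
The second bound follows from $(F-\mathbb EF)^2\le e^{\Lambda(\pi)}\mathrm{Var}F$ and the inequality of Rothaus (1985),
$$\mathrm{Ent}(F^2)\le\mathrm{Ent}\big((F-\mathbb EF)^2\big)+2\,\mathrm{Var}F.$$

If $J$ is a union of at most $M$ consecutive intervals $J_u$, then Lemma 2 applied to the grouped positions gives
$$K(J)\le2e^WM\max_uK(J_u).\tag{B.5}$$
If $J$ is a union of two consecutive intervals, then Lemma 4 and $\mathrm{Var}|F|\le\mathrm{Var}F$ give
$$\alpha(J)\le\max\{\alpha(J_1),\alpha(J_2)\}+4e^WK(J).\tag{B.6}$$
In particular, all these constants are finite.

For intervals $J\subseteq I$, let $J^-$ and $J^+$ be the parts of $I$ to the left and right of $J$. With $Y\sim\pi$, define
$$\iota(I,J)=\mathrm{MI}(Y_{J^-};Y_{J^+}\mid Y_J),\qquad\mathcal I(I)=\max_t\mathrm{MI}\big(Y_{I\cap[1,t]};Y_{I\cap(t,n]}\big).$$
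These quantities depend only on the marginal law of $Y_I$. No pinning is involved.

**Lemma 5 (Information budget).** *We have $0\le\mathcal I(J)\le\mathcal I(I)-\iota(I,J)$ and $\mathcal I(I)\le W$.*

*Proof.* The last bound follows from Lemma 1. For the other, let $J=J_1\cup J_2$ be a cut attaining $\mathcal I(J)$, where a part may be empty. Identify intervals with their variables. The chain rule gives
$$\mathrm{MI}(J^-J_1;J_2J^+)=\mathrm{MI}(J_1;J_2)+\mathrm{MI}(J^-;J_2\mid J_1)+\mathrm{MI}(J_1;J^+\mid J_2)+\iota(I,J).$$
The left side is at most $\mathcal I(I)$, and the two middle terms are nonnegative. ∎

The next lemma removes the factor $M$ in (B.5), except on blocks that use part of this budget.

**Lemma 6 (One level).** *There are constants $C,D\ge1$, depending only on $W$, with the following property. Let $M\ge2$, and split an interval $I$ into at most $M$ consecutive intervals, called its children. Call a child $J$ good if $\iota(I,J)\le M^{-D}$, and bad otherwise. Put*
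$$\bar K=\max\Big\{\max_{J\text{ good}}K(J),\ M\max_{J\text{ bad}}K(J)\Big\},\qquad\bar\alpha=\max_J\alpha(J).$$
*Then*
$$K(I)+\frac{\alpha(I)}{\log M}\le C\Big(\bar K+\frac{\bar\alpha}{\log M}\Big).$$

*Proof.* Let $K^*$ and $\alpha^*$ be the maxima of $K(U)$ and $\alpha(U)$ over all unions $U$ of consecutive children. Repeated bisection reaches single children within $\lceil\log_2M\rceil\le3\log M$ levels. Hence (B.6) gives
$$\alpha^*\le\bar\alpha+12e^WK^*\log M.\tag{B.7}$$
Fix such a union $U$ and a pinned law $\rho$ on it. Let $\pi_U$ be the marginal law of $Y_U$.

*Step 1: a Markov approximation.* List $U$ from left to right as
$$Z_0,\ G_1,\ Z_1,\ \dots,\ G_r,\ Z_r,$$
where the $G_j$ are its good children and each $Z_j$ is a possibly empty run of bad children. Set $G_{r+1}=\emptyset$ and $X_j=Z_j\cup G_{j+1}$ for $0\le j\le r$. Define
$$\mu(y_U)=\pi(y_{X_0})\prod_{j=1}^r\pi(y_{X_j}\mid y_{G_j}).$$

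By the chain rule, $\mathrm{KL}(\pi_U\|\mu)$ is a sum of $r$ terms. The $j$th term is the mutual information, given $G_j$, between $X_j$ and the part of $U$ to the left of $G_j$. It is at most $\iota(I,G_j)\le M^{-D}$. Pinsker's inequality therefore gives
$$d:=\mathrm{TV}(\pi_U,\mu)\le M^{(1-D)/2}.$$
By Lemma 1, $\pi(y_{X_j}\mid y_{G_j})/\pi(y_{X_j})\in[e^{-W},e^W]$. Since $G_j\subseteq X_{j-1}$, Lemma 3 applies to $\mu$ with the blocks $X_j$ as positions.

*Step 2: bounded functions.* By Lemma 1, $\rho$ and $\pi_U$ are within a factor $e^{2W}$ of each other. Let $|F|\le\tau$. Pass from $\rho$ to $\mu$ by (B.2) and (B.3), apply Lemma 3, and pass back. This gives
$$\mathrm{Var}^\rho F\le e^{2W}\Big[4\tau^2d+4e^{8W}\sum_{j=0}^r\big(e^{2W}\mathrm{Var}^\rho_{X_j}F+4\tau^2d\big)\Big].$$
Two applications of (B.5) give $K(X_j)\le8e^{2W}\bar K$. Conditioning $\rho$ on the positions outside $X_j$ yields a pinned law on $X_j$. Hence $\sum_j\mathrm{Var}_{X_j}^\rho F\le8e^{2W}\bar K\,\mathcal E_\rho(F)$. With $C_1=36e^{14W}$, we obtain
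$$\mathrm{Var}^\rho F\le C_1\bar K\,\mathcal E_\rho(F)+C_1\tau^2M^{(3-D)/2}.\tag{B.8}$$
Set $\tau=M^{96e^W}$. Choose $D$, depending only on $W$, so that the last term is at most $1/4$ for every $M\ge2$.

*Step 3: general functions.* Let $F$ have mean zero and variance one under $\rho$. Let $\widetilde F$ be $F$ clipped to $[-\tau,\tau]$, so that $\mathcal E_\rho(\widetilde F)\le\mathcal E_\rho(F)$.

The function $x\log x-x+1$ is nonnegative, and it is at least $x\log\tau$ when $x>\tau^2$. Therefore
$$\mathbb E_\rho(F-\widetilde F)^2\le\mathbb E_\rho\big[F^2\mathbf 1\{|F|>\tau\}\big]\le\frac{\mathrm{Ent}^\rho(F^2)}{\log\tau}\le\frac{\alpha^*}{\log\tau}\,\mathcal E_\rho(F).$$
Applying (B.8) to $\widetilde F$ gives
$$1\le2\,\mathrm{Var}^\rho\widetilde F+2\,\mathbb E_\rho(F-\widetilde F)^2\le\Big(2C_1\bar K+\frac{2\alpha^*}{\log\tau}\Big)\mathcal E_\rho(F)+\frac12.$$
This holds for all $U$, $\rho$ and $F$. Together with (B.7) and the choice of $\tau$, it shows that
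$$K^*\le4C_1\bar K+\frac{4\alpha^*}{\log\tau}\le4C_1\bar K+\frac{\bar\alpha}{\log M}+\frac{K^*}2.$$
Hence $K^*\le8C_1\bar K+2\bar\alpha/\log M$. Substituting into (B.7) bounds $\alpha^*/\log M$ and proves the lemma. ∎

### B.3 Proof of Theorem 1

*Step 1: a variance bound that depends on $\Lambda$.* Fix $M\ge2$ and put $\Psi(I)=K(I)+\alpha(I)/\log M$. We claim that
$$|I|\le M^j\quad\Longrightarrow\quad\Psi(I)\le\big(4+2\Lambda(\pi)\big)\,(2C)^j\,M^{M^D\mathcal I(I)}.\tag{B.9}$$
For $j=0$ this follows from (B.4).

For $j\ge1$, split $I$ into at most $M$ children of length at most $M^{j-1}$. By Lemma 5, every child has $\mathcal I(J)\le\mathcal I(I)$, and every bad child has $M^D\mathcal I(J)\le M^D\mathcal I(I)-1$. This saving cancels the factor $M$ in $\bar K$. By induction, both $\bar K$ and $\bar\alpha/\log M$ are at most
$$\big(4+2\Lambda(\pi)\big)(2C)^{j-1}M^{M^D\mathcal I(I)}.$$
Lemma 6 now gives (B.9).

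Take $M=\lceil(\log n)^{1/(2D)}\rceil$ and $j=\lceil\log n/\log M\rceil$. Then $j=O_W(\log n/\log\log n)$ and $M^D\log M=O_W(\sqrt{\log n}\,\log\log n)$. Since $\mathcal I\le W$, every positive law $\pi$ on at most $n$ positions with $W(\pi)\le W$ satisfies
$$\mathrm{Var}F\le\big(4+2\Lambda(\pi)\big)\,n^{O_W(1/\log\log n)}\,\mathcal E(F).\tag{B.10}$$

*Step 2: removing $\Lambda$.* Draw $y,y'$ independently from $\pi$. For a sign vector $\sigma$, let $y^\sigma$ use $y_i$ where $\sigma_i=1$ and $y'_i$ elsewhere. Draw $\sigma$ from
$$\rho(\sigma)\propto\pi(y^\sigma)\,\pi(y^{-\sigma}).$$
This resamples the pair within its orbit under positionwise exchanges. Hence $(y^\sigma,y^{-\sigma})$ again has law $\pi\otimes\pi$.

The law $\rho$ is invariant under $\sigma\mapsto-\sigma$ and satisfies $W(\rho)\le2W$. By Lemma 1(3), it also satisfies $\Lambda(\rho)\le\log(1+e^{2W})$. Apply (B.10) to $\rho$ and $H(\sigma)=F(y^\sigma)$:
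$$2\,\mathrm{Var}^\pi F=\mathbb E\big(H(\sigma)-H(-\sigma)\big)^2\le4\,\mathbb E\,\mathrm{Var}^\rho H\le n^{O_W(1/\log\log n)}\sum_i\mathbb E\,\mathrm{Var}_i^\rho H.$$
Let $g=\mathbb E_\pi[F\mid Y_{-i}]$. Then $g(y^\sigma)$ does not depend on $\sigma_i$, so (B.1) gives $\mathbb E\,\mathrm{Var}_i^\rho H\le\mathrm{Var}_i^\pi F$.

Thus (B.10) holds without the factor involving $\Lambda$. By Lemma 1 this applies to all pinned laws. We conclude that every interval $J$ satisfies $K(J)\le K_n$, where $K_n=n^{O_W(1/\log\log n)}$.

*Step 3: entropy.* For a pinned law on $J$, the error term in Lemma 4 is at most $4e^WK_n\sum_{i\in J}\mathrm{Ent}_if$. Apply that lemma along a balanced bisection of $\{1,\dots,n\}$. The intervals at each level are disjoint, so
$$A(\pi)\le1+4e^WK_n\lceil\log_2n\rceil.$$
This proves Theorem 1. Using $K(J)\le2e^Wn$ from Lemma 2 instead proves (6.1). ∎

### B.4 Proof of Theorem 2

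Put $\eta=\min\{1/4,s/(4D)\}$ and $M(\ell)=\max\{2,\lceil\ell^\eta\rceil\}$. Define
$$\Psi(I)=K(I)+\frac{\alpha(I)}{\log M(|I|)}.$$
Split an interval $I$ of length $\ell$ into $M(\ell)$ children of nearly equal length. There is $\ell_0=\ell_0(W,c,s)$ such that, for $\ell\ge\ell_0$, every child $J$ has length between $\ell^{1/2}$ and $\ell^{1-\eta/2}$ and satisfies
$$\iota(I,J)\le c\,\ell^{-s/2}\le M(\ell)^{-D}.$$
All children are then good. Since $M(\cdot)$ is nondecreasing, Lemma 6 gives $\Psi(I)\le2C\max_J\Psi(J)$.

After $O(\eta^{-1}\log\log n)$ levels, the lengths fall below $\ell_0$. There $\Psi=O(1+\Lambda(\pi))$ by (B.4)–(B.6). Hence
$$\alpha(\{1,\dots,n\})\le C'(1+\Lambda(\pi))(\log n)^{C'}$$
for some $C'=C'(W,c,s)$. Finally, $A(\pi)\le\alpha(\{1,\dots,n\})$ because $\mathrm{Var}_i\sqrt f\le\mathrm{Ent}_if$. ∎

### B.5 Proof of Corollary 1

Let $f=\nu/\pi$. Resampling position $i$ lowers the divergence from $\pi$ by exactly $\mathrm{Ent}_if$. Convexity and (4.1) therefore give
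$$\mathrm{KL}(\nu T_\pi[1]\,\|\,\pi)\le\Big(1-\frac1{nA}\Big)\mathrm{KL}(\nu\|\pi).$$
Since $O\ge a$, we can write $T_\pi[O]=aT_\pi[1]+(1-a)R$, where $R$ is a Markov kernel preserving $\pi$. Convexity and data processing give the contraction factor $1-a/(nA)$. Also $\pi(y)\ge e^{-n\Lambda(\pi)}$ for every $y$, so the initial divergence is at most $n\Lambda(\pi)$.

Taking $f=1+\varepsilon F$ with $\mathbb EF=0$ and letting $\varepsilon\to0$ in (4.1) gives
$$\mathrm{Var}F\le A\,\mathcal E(F).\tag{B.11}$$
The Dirichlet form of $T_\pi[O]$ is at least $(a/n)\mathcal E$, which proves the bound on the gap. ∎

### B.6 Proof of Theorem 3

We write $\pi'$ as the image of an unconstrained law under a local map. Let $\pi_i$ be the marginal of $\pi$ at position $i$. Missing neighbors at the ends of the text are ignored.

For even $i$ and neighboring phrasings $u,v$, let $b_i(u,v)\in[\theta,1]$ be the $\pi_i$-mass of the compatible phrasings. Define new variables $z_i$ with reference laws $\mu_i$:

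- For odd $i$, $z_i$ is a phrasing and $\mu_i=\pi_i$.
- For even $i$, $z_i$ is a table assigning a compatible phrasing to each pair $(u,v)$. Under $\mu_i$ the entries are independent, each drawn from $\pi_i$ conditioned on compatibility.

Define $y(z)$ by $y_i=z_i$ for odd $i$ and $y_i=z_i(z_{i-1},z_{i+1})$ for even $i$. Put $H(y)=\log\pi(y)-\sum_i\log\pi_i(y_i)$ and
$$\widetilde\pi(z)\propto e^{H(y(z))}\prod_{i\text{ even}}b_i(z_{i-1},z_{i+1})\prod_i\mu_i(z_i).$$
Summing over the unused table entries shows that $y(z)$ has law $\pi'$.

Splicing two vectors $z$ splices their images, except at the even position next to the cut. The function $H$ has the same splice differences as $\log\pi$. By Lemma 1(3), changing one position changes $H$ by at most $4W$. At most one factor $b_i$ crosses the cut. Hence
$$W(\widetilde\pi)\le9W+2\log(1/\theta),$$
and Theorem 1 applies to $\widetilde\pi$.

Changing $z_i$ affects $y(z)$ only in $\{i-1,i,i+1\}$. By (B.1),
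$$\mathrm{Ent}^{\pi'}f=\mathrm{Ent}^{\widetilde\pi}(f\circ y)\le A\sum_i\mathrm{Ent}_i^{\widetilde\pi}(f\circ y)\le A\sum_i\mathrm{Ent}^{\pi'}_{\{i-1,i,i+1\}}f.$$
The contraction follows as in Appendix B.5. ∎

## C Technical Results for Finite Samples

For any candidate target $\pi$, Corollary 1, additivity of KL divergence and Pinsker's inequality give
$$\mathrm{TV}\big((P_MT_\pi[O]^k)^{\otimes p},\pi^{\otimes p}\big)\le R_k.$$
It remains to compare the learned target with $P_H$.

### C.1 Proof of Theorem 4

Each conditional variance of $L$ at one position is at most $B^2/4$. By (B.11), $\mathrm{Var}^{\pi_\beta}L\le nAB^2/4$ throughout the parameter range. This variance is the second derivative of the log-partition function, so Taylor's theorem gives
$$\mathrm{KL}(\pi_{\widehat\beta_m}\|\pi_{\beta_H})\le\frac{nAB^2}8(\widehat\beta_m-\beta_H)^2.$$
Apply Pinsker's inequality to the $p$-fold products and use (5.1). ∎

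### C.2 Proof of Theorem 5

Fix $\pi\in\mathcal F$. For $Y\sim P_H$, let
$$X=\frac1n\sum_i\log\frac{P_H(Y_i\mid Y_{-i})}{\pi(Y_i\mid Y_{-i})}.$$
Then $\mathbb EX=\Delta(\pi)$ and $X\le\Lambda$. Convexity gives $\mathbb Ee^{-X}\le1$. With $\phi(x)=e^{-x}-1+x$, it follows that $\mathbb E\phi(X)\le\Delta(\pi)$.

For $x\le\Lambda$ we have $x^2\le(2+\Lambda)\phi(x)$. Put $\lambda=1/(4+2\Lambda)$. Then, for $x\le\Lambda$,
$$\phi(\pm\lambda x)\le\lambda^2(2+\Lambda)\phi(x)=\tfrac\lambda2\phi(x).$$
To see this, use $\phi(\lambda x)\le\lambda^2\phi(x)$ for the plus sign with $x<0$. In the other cases, use $\phi(u)\le u^2$ for $u\ge-1$. Consequently,
$$\mathbb Ee^{\lambda X}\le e^{3\lambda\Delta(\pi)/2},\qquad\mathbb Ee^{-\lambda X}\le e^{-\lambda\Delta(\pi)/2}.$$

Let $\bar X_\pi$ be the sample mean of $X$, and put $u=\log(2|\mathcal F|/\delta)/(\lambda m)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
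$$\tfrac12\Delta(\pi)-u\le\bar X_\pi\le\tfrac32\Delta(\pi)+u\qquad\text{for all }\pi\in\mathcal F.$$
Since $\widehat\pi$ minimizes $\bar X_\pi$, we get $\Delta(\widehat\pi)\le3\min_\pi\Delta(\pi)+4u$. Theorem 1 gives $\mathrm{KL}(P_H\|\widehat\pi)\le nA\,\Delta(\widehat\pi)$. Pinsker's inequality for the $p$-fold products completes the proof. ∎

## D Proof of Theorem 6

Let $Z(x)=x^\beta+(1-x)^\beta$. Since $\beta>0$ and $\beta\ne1$, we can label $\{x_0,x_1\}=\{1/4,1/2\}$ so that $Z(x_1)>Z(x_0)$. Choose $h$ with $(Z(x_1)/Z(x_0))^h\ge4$.

The models are indexed by sets $\mathcal K\subset\{0,1\}^{2\ell}$ of size $2^\ell$. Call the first $2\ell$ bits of a text its *key*, and call the key *valid* if it lies in $\mathcal K$. The model draws a uniform key. The next $h\ell$ bits are independent, with mean $x_1$ if the key is valid and $x_0$ otherwise. The remaining bits are uniform.

The score varies by at most $h\ell\log3$, so $W(\pi_\beta)\le2\beta h\ell\log3\le3\beta h\ell$.

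The detector accepts $m+1$ texts if their keys are valid and distinct. Under $\pi_\beta$, all valid keys have the same mass, which is at least $4^\ell$ times the mass of an invalid key. A key is therefore invalid with probability at most $2^{-\ell}$. Two independent keys equal the same valid key with probability at most $2^{-\ell}$. Human texts are thus rejected with probability at most $(m+1)^22^{-\ell}$.

Now choose $\mathcal K$ uniformly, and tell the algorithm which of its $m$ samples have valid keys. The normalizing constant of $\pi_\beta$ does not depend on $\mathcal K$. Hence $\mathcal K$ remains uniform among the sets consistent with this information.

Each query can be answered by testing the validity of one key. Treat the outputs as $m+1$ further tests. For the detector to accept, some test must find a valid key that is absent from the samples.

We may assume $q+2m+1\le2^\ell$, since otherwise the claimed bound is trivial. Until the first success, each new key is valid with conditional probability at most
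$$\frac{2^\ell}{4^\ell-2^\ell}\le2\cdot2^{-\ell}.$$
For some $\mathcal K$, the algorithm is therefore accepted with probability at most $2(q+m+1)2^{-\ell}$. The two acceptance probabilities differ by at least $1-(3(m+1)^2+2q)2^{-\ell}$. ∎
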